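\documentclass{amsart}
\usepackage{amsmath, amssymb, enumerate}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Distributions Sharing a Clustering Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cross-over function of a distribution describes one step of Lloyd's two-means algorithm applied to the population. We ask whether this step determines the distribution. On the line the answer is negative for every distribution unbounded in both directions, while at a finite endpoint $x$ it is governed by the sharp threshold $|x-\mu|f(x)=1/2$. In dimension two and higher the situation is reversed: under a mild moment condition, every distribution that is not elliptically symmetric is determined. Gaussian distributions are not determined in any dimension.
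\end{abstract}

\maketitle

\section{Introduction}
This article has two aims. The first is to decide when a distribution on the line can be recovered from its two-means clustering criterion. The second is to treat the same question in $\R^d$, where the answer turns out to be nearly the opposite.

\cite{H} studied the point that splits a univariate population so as to maximize the between-cluster sum of squares. \cite{BPD} located this point as a zero of a function on $(0,1)$ which is linear in the quantile function. To accommodate dependent data, \cite{B} moved the criterion to the scale of the observations and obtained the \emph{cross-over function}
\[
T(t)=E[X\mid X\le t]+E[X\mid X>t]-2t .
\]
On this scale the criterion is nonlinear in the distribution, and it has a dynamical meaning: the algorithm of \cite{L} moves the cluster boundary from $t$ to $t+T(t)/2$. Two populations with the same $T$ therefore produce the same sequence of partitions from every starting point. In $\R^d$ the same step sends half-spaces to half-spaces, and we call it the \emph{Lloyd map}. Must two populations with the same Lloyd map be equal?

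On the line they need not be, and they often are not. No distribution unbounded in both directions is determined by $T$ (Theorem \ref{line}). For instance, for every $\sigma>0$ there is exactly one distribution of variance $\sigma^2$ with the cross-over function of $N(0,1)$, and for large $\sigma$ it has at least three modes (Theorem \ref{normal}). If $\mu$ is the mean, $f$ the density, and $|t-\mu|f(t)$ has limits at the two ends of the support, then the distribution is determined when one limit exceeds $1/2$, and is not when both are below $1/2$ (Corollary \ref{threshold}). The uniform distributions are the only symmetric unimodal ones that are determined.

Our main result is that this freedom almost disappears when $d\ge2$. Two distinct centered distributions have the same Lloyd map only if, for each of them, all one-dimensional projections agree up to scale; Theorem \ref{rigid} gives a necessary and sufficient condition. If $E\exp(\epsilon|X|^{1/2})<\infty$ for some $\epsilon>0$, the Lloyd map also determines the mean (Theorem \ref{mean}). Such a distribution is therefore determined by its Lloyd map unless it is elliptically symmetric. The exception cannot be removed, since every Gaussian distribution shares its Lloyd map with a continuum of non-Gaussian log-concave distributions (Theorem \ref{gauss}).

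The closest earlier work concerns characterizations by order statistics. A weighted sum of the two truncated means gives the regression of the sample mean on an order statistic. It was studied as a means of characterization by \cite{NN}, and we claim no priority for Theorem \ref{order}, an elementary uniqueness statement in that spirit. The distributions with linear regression were identified by \cite{WG} and \cite{BA}; see also \cite{NBA} and \cite{ABN}. In particular, $T\equiv0$ is known to characterize the location-scale family of Student's $t_2$, so special instances of non-uniqueness are known. Our general univariate theorems assume no particular form for the regression and allow every weight. We know of no earlier treatment of the multivariate question. There we use the support function of the lift zonoid of \cite{KM}. The exceptional distributions that emerge are the pseudo-isotropic ones studied by \cite{E} and \cite{M}. \cite{N} used distributions from this class to show that half-space depth does not determine a distribution.

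Section \ref{prelim} contains the definitions and Section \ref{assumptions} the assumptions. In Section \ref{remarks} we express the problem in differential form, and in Section \ref{prep} we prove three lemmas. The main results are in Section \ref{main}, and Section \ref{examples} applies them to examples.

\section{Preliminaries}\label{prelim}
Let $X$ have a continuous distribution function $F$ with finite mean $\mu$, and let $I=(x_-,x_+)=\{t:0<F(t)<1\}$.

\begin{definition}
For $\theta>0$, the \emph{weighted cross-over function} of $F$ is
\[
T_\theta(t)=E[X-t\mid X>t]-\theta\,E[t-X\mid X\le t],\qquad t\in I .
\]
Two distributions are \emph{$\theta$-companions} if they have the same $I$ and the same $T_\theta$.
\end{definition}

The cross-over function is $T_1$. For an i.i.d. sample of size $n$ and $1<k<n$,
\begin{equation}\label{regression}
E[\bar X_n\mid X_{(k)}=t]=t+\frac{n-k}{n}\,T_\theta(t),\qquad \theta=\frac{k-1}{n-k}.
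\end{equation}

Now let $P$ be a distribution on $\R^d$ with finite mean. A half-space $H=H_{\xi,t}=\{x:\ip{\xi}{x}>t\}$, $\xi\neq0$, \emph{splits} $P$ if $0<P(H)<1$. In that case $b_P(H)$ and $b_P(H^c)$ denote the conditional means of $P$ on $H$ and on $H^c$.

\begin{definition}
The \emph{Lloyd map} of $P$ is defined on the half-spaces that split $P$ by
\[
L_P(H)=\{x:|x-b_P(H)|<|x-b_P(H^c)|\}.
\]
Two distributions are \emph{companions} if their Lloyd maps have the same domain and the same values.
\end{definition}

For $d=1$ we have $L_P((t,\infty))=(t+T_1(t)/2,\infty)$, so companions are the same as $1$-companions. A distribution is \emph{determined} by its Lloyd map (by $T_\theta$) if it has no companion ($\theta$-companion) other than itself. A distribution is \emph{elliptical} if it is an affine image of an orthogonally invariant one.

\section{Assumptions}\label{assumptions}
Every distribution in this article, including every potential companion, is assumed to satisfy the following two conditions.
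\begin{description}
\item[$A1$] Hyperplanes have probability zero. For $d=1$, there are no atoms.
\item[$A2$] $E|X|<\infty$.
\end{description}
No density is required. A third condition is used only where it is named.
\begin{description}
\item[$A3$] $E\exp(\epsilon|X|^{1/2})<\infty$ for some $\epsilon>0$.
\end{description}
A common translation or dilation preserves companionship, so in the proofs we take the given distribution to be centered.

\section{Some remarks on $T$ and $L_P$}\label{remarks}
Fix $\theta>0$ and a centered $F$, and write $T=T_\theta$. Let $C_F(t)=E(X-t)_+$, so that $C_F(t)+t=E(t-X)_+$. With $C=C_F$ and $p=-C'=1-F$,
\begin{equation}\label{implicit}
T(t)=\frac{C}{p}-\theta\,\frac{C+t}{1-p}.
\end{equation}
We read this as an equation for an unknown function $C$. Let
\[
\Omega=\{(t,C):t\in I,\ C>\max(0,-t)\}.
\]
For $(t,C)\in\Omega$, the right side of \eqref{implicit} has negative derivative in $p\in(0,1)$ and runs from $+\infty$ to $-\infty$. Hence \eqref{implicit} has a unique root $p=\Psi(t,C)\in(0,1)$, which is a smooth function of $(t,C,T(t))$. By a \emph{solution} we mean a solution in $\Omega$ of
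\begin{equation}\label{ode}
C'=-\Psi(t,C).
\end{equation}
Since $\Psi$ is continuous and locally Lipschitz in $C$, solutions exist locally, depend continuously on their initial values, and do not meet unless they coincide.

For any solution put
\[
p=-C',\qquad v=\frac{C}{p},\qquad a=\frac{C+tp}{1-p}>0,
\]
and let $w(t)=T(t)+\theta t$, which is the same for all solutions. Then $(\log C)'=-1/v$, and \eqref{implicit} takes the two forms
\begin{align}
v&=w+\theta a,\label{vw}\\
\bigl(1-(1+\theta)p\bigr)\,C&=\theta tp^2+wp(1-p).\label{quadratic}
\end{align}
The reflection $X\mapsto -X$ replaces $\theta$, $T(t)$ and $C(t)$ by $1/\theta$, $-T(-t)/\theta$ and $C(-t)-t$, and it carries solutions to solutions. Statements about the lower end therefore follow from statements about the upper end.

For $X\sim P$ on $\R^d$, let
\[
C_P(\xi,t)=E\bigl(\ip{\xi}{X}-t\bigr)_+ .
\]
This function is convex and positively homogeneous of degree one in $(\xi,t)$. By $A1$, $A2$ and dominated convergence it is $C^1$ for $\xi\ne0$, and with $H=H_{\xi,t}$,
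\begin{equation}\label{gradient}
\nabla_\xi C_P=m_P:=\int_Hx\,dP,\qquad \partial_tC_P=-P(H),\qquad \ip{\xi}{m_P}=C_P+tP(H).
\end{equation}
Suppose that $P$ is centered, $Q$ has mean $\delta$, and $H$ splits both. Write $p=P(H)$, $q=Q(H)$ and $j(p)=1/p-1/(1-p)$. Then
\[
b_Q(H)-b_Q(H^c)=\frac{m_Q-q\delta}{q(1-q)},\qquad b_Q(H)+b_Q(H^c)=2\delta+j(q)(m_Q-q\delta),
\]
and likewise for $P$ with $\delta=0$. Hence $L_P(H)=L_Q(H)$ if and only if, for some $\lambda>0$,
\begin{equation}\label{lloyd}
m_Q=\lambda m_P+q\delta\qquad\text{and}\qquad 2\delta+\bigl(\lambda j(q)-j(p)\bigr)m_P\ \perp\ m_P .
\end{equation}
If moreover $\delta$ is a multiple of $m_P$, in particular if $\delta=0$, the second condition says that
\begin{equation}\label{sums}
b_P(H)+b_P(H^c)=b_Q(H)+b_Q(H^c).
\end{equation}

\section{Preparatory results}\label{prep}
We first record what the ends of $T$ say about the mean.

\begin{lemma}\label{ends}
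For a distribution on the line with mean $\mu$,
\[
\liminf_{t\uparrow x_+}\bigl(T_\theta(t)+\theta t\bigr)\ge\theta\mu .
\]
If $x_+<\infty$, the limit exists and equals $\theta\mu$. Consequently $\theta$-companions have the same mean whenever $I\ne\R$.
\end{lemma}
\begin{proof}
We have $T_\theta(t)+\theta t=E[X-t\mid X>t]+\theta E[X\mid X\le t]$. The first term lies between $0$ and $x_+-t$, and the second tends to $\theta\mu$.
\end{proof}

The next lemma shows that solutions are automatically convex. Only the boundary conditions can prevent a solution from defining a distribution.

\begin{lemma}\label{solutions}
Let $F$ be centered and let $S(t)=T(t)+(1+\theta)t$. For every solution, $p$ is nonincreasing and
\begin{equation}\label{density}
-dp=\Bigl(\frac{C}{p^2}+\theta\,\frac{C+t}{(1-p)^2}\Bigr)^{-1}dS .
\end{equation}
The map $G\mapsto C_G$ is a bijection from the centered $\theta$-companions of $F$ onto the solutions which are defined on all of $I$ and satisfy
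\begin{equation}\label{boundary}
\lim_{t\uparrow x_+}C(t)=0,\qquad \lim_{t\downarrow x_-}\bigl(C(t)+t\bigr)=0 .
\end{equation}
\end{lemma}
\begin{proof}
The function $S(t)=E[X\mid X>t]+\theta E[X\mid X\le t]$ is continuous and nondecreasing. Hence $T$ is continuous and locally of bounded variation, and so is $p$, being a smooth function of $(t,C,T)$. The chain rule for Stieltjes integrals, applied to \eqref{implicit} with $C'=-p$, gives
\[
dT=-(1+\theta)\,dt-\Bigl(\frac{C}{p^2}+\theta\,\frac{C+t}{(1-p)^2}\Bigr)dp .
\]
This is \eqref{density}, and it shows that $p$ is nonincreasing.

A centered $\theta$-companion $G$ gives a solution $C_G$ satisfying \eqref{boundary}, and $G=1+C_G'$. Conversely, let $C$ be a solution on $I$ satisfying \eqref{boundary}. If $x_+=\infty$, then $p\to0$ at $x_+$ because $p$ is monotone and integrable there. If $x_+<\infty$, then $C(t)\le(x_+-t)p(t)$, so $v\to0$, while $w\to0$ by Lemma \ref{ends}. Thus $a\to0$ by \eqref{vw}, and since $x_+>0$ we again get $p\to0$. By reflection, $p\to1$ at $x_-$. So $1-p$ extends to the continuous distribution function of a random variable $Y$ with interval $I$. By \eqref{boundary}, $E(Y-t)_+=C(t)$ and $E(t-Y)_+=C(t)+t$. Hence $EY=0$, and \eqref{implicit} says that the law of $Y$ is a $\theta$-companion of $F$.
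\end{proof}

The last lemma supplies the connectedness that is missing on the line.

\begin{lemma}\label{levels}
Let $P$ be centered, $d\ge2$, $t\ge0$ and $r>0$. Then $\{\xi:C_P(\xi,t)\le r\}$ is a compact convex set with the origin in its interior. Its boundary is $\{\xi:C_P(\xi,t)=r\}$, which is a connected $C^1$ hypersurface with outer normal $m_P$. At each boundary point, $H_{\xi,t}$ splits $P$ and $\ip{\xi}{m_P}>0$.
\end{lemma}
\begin{proof}
By $A1$, $N_P(\xi):=C_P(\xi,0)=\frac12E|\ip{\xi}{X}|$ is a norm. The first assertion follows from convexity, $C_P(0,t)=0$ and $C_P(\xi,t)\ge N_P(\xi)-t$. Where $C_P(\xi,t)=r$, we have $P(H_{\xi,t})>0$ because $r>0$, and $P(H_{\xi,t})<1$ because $P$ is centered. By \eqref{gradient}, $\ip{\xi}{m_P}\ge r$, so the gradient does not vanish. Finally, the boundary of a convex body in $\R^d$ is connected when $d\ge2$.
\end{proof}

\section{Identifiability}\label{main}
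\subsection{Distributions on the line}
\begin{theorem}\label{order}
Let $F\ne G$ be $\theta$-companions with the same mean. Then $C_F<C_G$ throughout $I$, or $C_F>C_G$ throughout $I$. Hence a distribution is determined by $T_\theta$, its mean, and either its mean absolute deviation or, if finite, its variance.
\end{theorem}
\begin{proof}
Distinct solutions of \eqref{ode} do not meet. For a centered distribution, $E|X|=2C_F(0)$ and $EX^2=2\int_I\bigl(C_F(t)-\max(0,-t)\bigr)dt$.
\end{proof}

Thus, once the mean is fixed, at most one parameter is free. On the whole line it always is.

\begin{theorem}\label{line}
Suppose that $I=\R$. For every $\theta>0$ and every $m>E|X-\mu|$, there is exactly one $\theta$-companion of $F$ with mean $\mu$ and mean absolute deviation $m$.
\end{theorem}
\begin{proof}
Let $C$ be the solution with $C(0)=m/2$. It stays above $C_F$ and has $|C'|<1$, so it is defined on $\R$. By Lemma \ref{solutions} and reflection, it suffices to show that $\ell=\lim_{t\to\infty}C(t)$ is zero.

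Since $p$ is nonincreasing and integrable at $+\infty$, we have $tp\to0$ and so $a\to\ell$. For the solution $C_F$ the corresponding limit is zero, and \eqref{vw} gives $v-v_F\to\theta\ell$. If $\ell>0$, then $v\ge\ell/p\to\infty$, and hence $v_F/v\to1$. This is impossible, because
\[
\int_0^\infty\frac{dt}{v}=\log\frac{C(0)}{\ell}<\infty,\qquad \int_0^\infty\frac{dt}{v_F}=\lim_{t\to\infty}\log\frac{C_F(0)}{C_F(t)}=\infty .\qedhere
\]
\end{proof}

To treat finite endpoints, call the upper end of $F$ \emph{thin} if $T_\theta(t)>\theta(\mu-t)$ for all $t$ near $x_+$, and \emph{thick} if $T_\theta(t)\le\theta(\mu-t)$ for all $t$ near $x_+$. Correspondingly, the lower end is thin if $T_\theta(t)<\mu-t$ near $x_-$, and thick if $T_\theta(t)\ge\mu-t$ near $x_-$. For $\theta=1$ we are comparing $T$ with $\mu-t$, the cross-over function of a uniform distribution.

\begin{theorem}\label{dichotomy}
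\leavevmode
\begin{enumerate}[(i)]
\item If $F$ has a thick end, then that endpoint is finite and $F$ is determined by $T_\theta$.
\item If both ends of $F$ are thin, then $F$ has a continuum of $\theta$-companions.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that $w\le0$ near $x_+$. By \eqref{quadratic}, $C_F\le2\theta tp_F^2$ near $x_+$, that is, $(\sqrt{C_F})'\le-(8\theta t)^{-1/2}$. Since $C_F>0$ on $I$, this forces $x_+<\infty$. By Lemma \ref{ends}, every $\theta$-companion is centered.

Suppose that $C_1<C_2$ are two solutions satisfying \eqref{boundary}. Near $x_+$ both $p_1$ and $p_2$ are less than $1/(1+\theta)$. In that range the right side of \eqref{implicit} increases in $C$ and decreases in $p$, so $p_1<p_2$. By \eqref{quadratic},
\[
\frac{C_i}{p_i^2}=\frac{\theta t+w\,(1/p_i-1)}{1-(1+\theta)p_i},\qquad i=1,2.
\]
The numerator and denominator are positive. As $w\le0$, the former is nondecreasing in $p_i$, while the latter is decreasing. Thus $C_1/p_1^2<C_2/p_2^2$, which means that $(\sqrt{C_2}-\sqrt{C_1})'>0$ near $x_+$. A positive increasing function cannot tend to zero at $x_+$, so we have a contradiction.

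(ii) Choose $t_-<0<t_+$ in $I$ such that the inequalities defining thinness hold on $(x_-,t_-]$ and $[t_+,x_+)$. If $c<C_F(0)$ is close to $C_F(0)$, the solution with $C(0)=c$ exists on $[t_-,t_+]$. For $t\ge t_+$, \eqref{vw} gives $(\log C)'=-1/v>-1/w$. Since $w$ is continuous and positive there, $C$ cannot reach zero before $x_+$. By reflection the solution is defined on all of $I$. It lies between $\max(0,-t)$ and $C_F$, so it satisfies \eqref{boundary}, and Lemma \ref{solutions} applies.
\end{proof}

\begin{corollary}\label{threshold}
Suppose that $F$ has a density $f$ and that the limits $\kappa_\pm\in[0,\infty]$ of $|t-\mu|f(t)$, as $t\to x_\pm$ within $I$, exist. If $\kappa_+>1/(2\theta)$ or $\kappa_->\theta/2$, then $F$ is determined by $T_\theta$. If $\kappa_+<1/(2\theta)$ and $\kappa_-<\theta/2$, it is not.
\end{corollary}
\begin{proof}
Suppose that $sf(s)\le K<1/(2\theta)$ near $x_+$. For $t$ near $x_+$ and $s\ge t$ we have $p(s)\ge p(t)-K(s-t)/t$, so $C_F(t)\ge tp(t)^2/(2K)$. Since $p\to0$, \eqref{quadratic} shows that $w>0$ near $x_+$, and the end is thin.

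Suppose instead that $sf(s)\ge K>1/(2\theta)$ near $x_+$. Then $x_+<\infty$ and $p(s)\le\bigl(p(t)-K(s-t)/x_+\bigr)_+$, so $C_F(t)\le x_+p(t)^2/(2K)$. Now \eqref{quadratic} shows that $w<0$ near $x_+$, and the end is thick. The lower end is handled by reflection.
\end{proof}

\begin{corollary}\label{unimodal}
A symmetric unimodal distribution is determined by its cross-over function if and only if it is uniform. Otherwise it has a companion with mean $\mu$ and mean absolute deviation $m$ for every $m\in(0,E|X-\mu|)$.
\end{corollary}
\begin{proof}
Here $\theta=1$. A centered uniform distribution has $w\equiv0$, so its ends are thick. For any other, the density is nonincreasing on $(0,\infty)$, and so for $0<t<x_+$,
\[
C_F\ge\frac{p^2}{2f(t)},\qquad 1-2p\ge2tf(t).
\]
Equality in both would force $f=f(t)$ almost everywhere on $(0,x_+)$. Hence $w>0$ on all of $(0,x_+)$, by \eqref{quadratic}. In the proof of Theorem \ref{dichotomy}(ii) we may therefore take $t_\pm$ arbitrarily close to zero, and that proof applies to every $c\in(0,C_F(0))$.
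\end{proof}

\subsection{Distributions in higher dimensions}
From now until the end of Section \ref{main}, $\theta=1$.

\begin{theorem}\label{rigid}
Let $d\ge2$, and let $X\sim P$ and $Y\sim Q$ be centered, with $P\ne Q$. Then $P$ and $Q$ are companions if and only if there are a norm $\|\cdot\|$ on $\R^d$ and symmetric real random variables $Z$ and $Z'$, whose laws are companions, such that
\begin{equation}\label{isotropic}
\ip{\xi}{X}\overset{d}{=}\|\xi\|Z,\qquad \ip{\xi}{Y}\overset{d}{=}\|\xi\|Z'\qquad\text{for all }\xi\in\R^d .
\end{equation}
If in addition $E|X|^2<\infty$, then $P$ and $Q$ are elliptical.
\end{theorem}

Necessity is proved in three steps.
\begin{enumerate}[(i)]
\item The directions of the bisectors force $C_Q(\cdot,1)$ to be a function of $C_P(\cdot,1)$.
\item The positions of the bisectors then confine $P(H_{\xi,1})$ to a finite set on each level set of $C_P(\cdot,1)$. By connectedness it is constant there.
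\item All projections of $P$ consequently satisfy one scale-invariant differential equation.
\end{enumerate}

\begin{proof}
Suppose that $P$ and $Q$ are companions. By \eqref{lloyd}, for each splitting half-space there is $\lambda>0$ with
\begin{equation}\label{centered}
m_Q=\lambda m_P,\qquad \lambda j(q)=j(p).
\end{equation}
By \eqref{sums}, the laws of $\ip{\xi}{X}$ and $\ip{\xi}{Y}$ are companions for every $\xi\neq0$.

\emph{Step (i).} By \eqref{centered} and Lemma \ref{levels}, for $t\ge0$ and $r>0$ the gradient of $C_Q(\cdot,t)$ is normal to the connected hypersurface $\{C_P(\cdot,t)=r\}$. So $C_Q(\cdot,t)$ is constant on it. For $t=0$ this gives $N_Q=\kappa N_P$ for a constant $\kappa$. If $\kappa=1$, all projections of $P$ and $Q$ agree by Theorem \ref{order}, and then $P=Q$. Hence $\kappa\ne1$, and Theorem \ref{order} shows that $C_Q(\xi,t)\ne C_P(\xi,t)$ whenever $H_{\xi,t}$ splits $P$.

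Now take $t=1$, and let $K_r=\{\xi:C_P(\xi,1)\le r\}$. Let $\Theta(r)$ be the value of $C_Q(\cdot,1)$ on $\partial K_r$. We have just seen that
\begin{equation}\label{different}
\Theta(r)\neq r\qquad\text{for all }r>0.
\end{equation}
For $\xi\ne0$, the function $r_\xi(s)=C_P(s\xi,1)$, $s>0$, is positive exactly on a half-line. By Lemma \ref{levels} it is a $C^1$ diffeomorphism of that half-line onto $(0,\infty)$. Restricting to one ray, we see that $\Theta$ is $C^1$.

\emph{Step (ii).} Differentiating $C_Q(\xi,1)=\Theta(C_P(\xi,1))$ shows that $\lambda=\Theta'(r)$ is constant on $\partial K_r$. The last identity in \eqref{gradient} gives $\Theta(r)+q=\lambda(r+p)$. Thus $q=\lambda p+\gamma$ on $\partial K_r$, with the constant $\gamma=\lambda r-\Theta(r)$. The second equation in \eqref{centered} becomes
\[
\frac1{p+\gamma/\lambda}+\frac1{p-(1-\gamma)/\lambda}=\frac1p+\frac1{p-1}.
\]
If the two sides were the same rational function of $p$, comparison of the poles would give $\gamma=0$ and $\lambda=1$, because $\lambda>0$. This would contradict \eqref{different}. So $p$ takes only finitely many values on $\partial K_r$. It is continuous and $\partial K_r$ is connected, so $p$ has a constant value $\chi(r)>0$ there. Restricting to one ray shows that $\chi$ is continuous.

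\emph{Step (iii).} Let $\xi\in\partial K_1$. By \eqref{gradient}, wherever $r_\xi>0$,
\[
s\,r_\xi'(s)=r_\xi(s)+\chi(r_\xi(s)),\qquad r_\xi(1)=1 .
\]
The inverse function of $r_\xi$ is therefore $r\mapsto\exp\int_1^r(x+\chi(x))^{-1}dx$, and so $r_\xi$ does not depend on $\xi\in\partial K_1$. The same is true of $C_P(\xi,t)=t\,r_\xi(1/t)$ for $t>0$ and, on letting $t\downarrow0$, of $N_P(\xi)$. Hence $\partial K_1$ is the unit sphere of a norm $\|\cdot\|$ proportional to $N_P$; in particular it is symmetric. Differentiating in $t$, we find that for $t>0$ the probabilities of $\{\ip{\xi}{X}>t\}$ and $\{\ip{-\xi}{X}>t\}$ are equal and do not depend on $\xi\in\partial K_1$. This proves \eqref{isotropic} for $X$, with $Z$ symmetric. Interchanging $P$ and $Q$ proves it for $Y$, and we may use the same norm because $N_Q=\kappa N_P$. The laws of $Z$ and $Z'$ are projections of $P$ and $Q$ along one vector, so they are companions.

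\emph{Sufficiency.} Under \eqref{isotropic} the same half-spaces split $P$ and $Q$. The norm is proportional to $N_P$, so it is differentiable away from the origin. Differentiating $C_P(\xi,t)=E(\|\xi\|Z-t)_+$ at a point with $\|\xi\|=1$, and doing the same for $Q$, gives
\[
m_P=E[Z;Z>t]\,\nabla\|\xi\|,\qquad m_Q=E[Z';Z'>t]\,\nabla\|\xi\| .
\]
For a splitting half-space both expectations are positive, which gives the first equation in \eqref{centered}. The second is the equality of the cross-over functions of $Z$ and $Z'$ at $t$.

Finally, if $X$ has covariance matrix $\Sigma$, then $\|\xi\|^2EZ^2=\ip{\xi}{\Sigma\xi}$. So $\Sigma^{-1/2}X$ and $\Sigma^{-1/2}Y$ have radial characteristic functions.
\end{proof}

It remains to see whether companions can have different means.

\begin{theorem}\label{mean}
Let $d\ge2$ and let $P$ satisfy $A3$. Then every companion of $P$ has the same mean as $P$.
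\end{theorem}
\begin{proof}
Suppose not. We may assume that $P$ is centered and that a companion $Q$ has mean $\delta$ with $|\delta|=1$. We compare the tails of $P$ and $Q$ at the two ends of the line $\R\delta$. For $\tau=\pm1$ and $t\ge0$ define
\[
U_\tau(t)=\inf_{\ip{\xi}{\delta}=\tau}C_P(\xi,t),\qquad V_\tau(t)=\inf_{\ip{\xi}{\delta}=\tau}C_Q(\xi,t).
\]
These functions are convex and nonincreasing, and they tend to zero at infinity. The first infimum is attained, and is positive for small $t$, because $C_P(\xi,t)\ge N_P(\xi)-t$.

\emph{One end at a time.} Fix $\tau$ and drop it from the notation. Let $(0,\omega)$ be the interval on which $U>0$. For $t\in(0,\omega)$ let $\xi_t$ attain $U(t)$, and let $H=H_{\xi_t,t}$, which splits $P$ by Lemma \ref{levels}. By the Lagrange condition, $m_P$ is a nonzero multiple of $\delta$. By \eqref{lloyd}, $m_Q$ is also a multiple of $\delta$, so by convexity $\xi_t$ attains $V(t)$ as well. In particular $V(t)>0$.

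The convex function $U$ lies below the differentiable function $C_P(\xi_t,\cdot)$ and touches it at $t$. Hence $U'(t)=-p$, and likewise $V'(t)=-q$, where $p=P(H)$ and $q=Q(H)$. Put $\alpha=U/p$ and $\beta=V/q$. Equation \eqref{sums} holds for $H$, and its inner product with $\xi_t$ reads
\begin{equation}\label{ridge}
\alpha-\beta=\frac{U+tp}{1-p}+\frac{\tau-V-tq}{1-q}.
\end{equation}

Suppose that $\omega<\infty$. As $t\uparrow\omega$ the vectors $\xi_t$ are bounded, and a limit point $\xi$ has $C_P(\xi,\omega)=0$. Thus $H_{\xi,\omega}$ has $P$-measure zero and does not split $Q$. Since $q=-V'$ is nonincreasing and less than one, its $Q$-measure is zero too. Hence $U,V,p,q\to0$ as $t\uparrow\omega$, and $\alpha,\beta\le\omega-t$ by convexity. Then \eqref{ridge} gives $0=\tau$, which is false.

So $\omega=\infty$. As $t\to\infty$ we have $U,V\to0$, and hence $tp,tq\to0$ by convexity. By \eqref{ridge}, $\alpha_\tau-\beta_\tau\to\tau$. Let $\Lambda_\tau=\log(V_\tau/U_\tau)$, so that $\Lambda_\tau'=(\beta_\tau-\alpha_\tau)/(\alpha_\tau\beta_\tau)$. For large $t$ we obtain
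\begin{equation}\label{slopes}
\Lambda_{1}'<0,\qquad \Lambda_{-1}'\ge\frac1{2\alpha_{-1}(\alpha_{-1}+2)} .
\end{equation}

\emph{Joining the two ends.} Given $t>0$, let $r=U_{-1}(t)/t$ and choose $s>0$ with $U_1(s)/s=r$. Note that $s\to\infty$ as $t\to\infty$. Let $t\xi^-$ attain $U_{-1}(t)$ and let $s\xi^+$ attain $U_1(s)$. By homogeneity, $\xi^-$ and $\xi^+$ lie on the boundary of $K_r=\{\xi:C_P(\xi,1)\le r\}$. The outer normal at $\xi^\pm$ is a positive multiple of $\pm\delta$, since $\ip{\xi^\pm}{m_P}>0$. So $\xi^-$ minimizes and $\xi^+$ maximizes $\ip{\cdot}{\delta}$ over $K_r$.

A two-dimensional linear subspace containing $\xi^-$ and $\xi^+$ meets $\partial K_r$ in a closed convex $C^1$ curve. Along an arc of this curve from $\xi^-$ to $\xi^+$, the function $\ip{\xi}{\delta}$ is nondecreasing. The arc is orthogonal to $m_P$, so \eqref{lloyd} gives
\[
dC_Q(\xi,1)=Q(H_{\xi,1})\,d\ip{\xi}{\delta}\ge0
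\]
along it. Therefore $V_{-1}(t)/t\le V_1(s)/s$. Dividing by $r$ gives $\Lambda_{-1}(t)\le\Lambda_1(s)$.

By the first inequality in \eqref{slopes}, $\Lambda_{-1}$ is thus bounded above at infinity. By the second, $1/(\alpha(\alpha+2))$ is integrable at infinity, where $\alpha=\alpha_{-1}$. Hence
\[
\frac1\alpha=\frac2{\alpha(\alpha+2)}+\frac1{\alpha+2}
\]
is the sum of an integrable and a square-integrable function on $[1,\infty)$. The Cauchy--Schwarz inequality now gives
\[
\log\frac{U_{-1}(1)}{U_{-1}(t)}=\int_1^t\frac{dx}{\alpha(x)}=o(\sqrt t).
\]
But $A3$ implies $U_{-1}(t)\le E(|X|-t)_+=O(e^{-\epsilon\sqrt t/2})$, a contradiction.
\end{proof}

Theorems \ref{rigid} and \ref{mean} together give the result announced in the introduction.

\begin{corollary}\label{determined}
Let $d\ge2$ and suppose that $P$ is not elliptical. If $P$ has finite second moments, it is determined by its Lloyd map and its mean. If $P$ satisfies $A3$, it is determined by its Lloyd map alone.
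\end{corollary}

\subsection{Gaussian distributions}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. In this subsection $T$ is the cross-over function of $\Phi$, $C_c$ is the solution with $C_c(0)=c$, and $g_c=C_c''$. The value $c_*=(2\pi)^{-1/2}$ corresponds to $\Phi$ itself.

\begin{theorem}\label{normal}
For every $\sigma>0$, the standard normal distribution has exactly one companion of variance $\sigma^2$, and it has no other companions. Each has a smooth, positive, even density. For all large $\sigma$ this density has at least three local maxima.
\end{theorem}
\begin{proof}
For $\Phi$ we have $w(t)=T(t)+t\to0$ as $t\to\pm\infty$. By Lemma \ref{ends} and its reflection, every companion is centered. By Theorem \ref{line} and Corollary \ref{unimodal}, the companions correspond exactly to the solutions $C_c$, $c>0$. Reflection preserves $T$ and $C_c(0)$, so they are symmetric. Since $S=\phi/(1-\Phi)-\phi/\Phi$ is smooth with $S'>0$, \eqref{density} shows that $g_c$ is smooth and positive.

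By \eqref{vw}, $v\to0$ at $+\infty$, so $C_c$ decays faster than any exponential. The variance $4\int_0^\infty C_c\,dt$ is therefore finite. It is strictly increasing in $c$, and by dominated convergence it is continuous and tends to zero with $c$. It is at least $2c^2$, because $C_c(t)\ge c-t$ for $t\geq0$. So it takes every positive value exactly once.

Let $c\to\infty$ with $t$ fixed. Then $C_c(t)/c\to1$, and \eqref{implicit} gives $p\to1/2$. By \eqref{density},
\[
8c\,g_c(t)\to S'(t)=1+w'(t).
\]
Now $w'(0)=4/\pi-1>0$. The proof of Corollary \ref{unimodal} shows that $w>0$ on $(0,\infty)$, and $w\to0$ at infinity. So there are $0<t_1<t_2$ with $w'(t_1)<0$ and $w'(t_2)>w'(t_1)$. For large $c$, $g_c(t_1)$ is then less than both $g_c(0)$ and $g_c(t_2)$. Being even and integrable, $g_c$ has a local maximum in each of $(-\infty,-t_1)$, $(-t_1,t_1)$ and $(t_1,\infty)$.
\end{proof}

To use these companions in Theorem \ref{rigid}, we must realize them as projections of spherical distributions. This requires control of their derivatives in the tails.

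\begin{lemma}\label{ratio}
As $c\to c_*$, the function $g_c/\phi-1$ and each of its derivatives tend to zero uniformly on $\R$.
\end{lemma}
\begin{proof}
On compact sets this follows from the smoothness of $C_c(t)$ in $(c,t)$. By symmetry it remains to treat a half-line $[t_1,\infty)$.

Write $C_*=C_{c_*}$, $p_*=1-\Phi$, $h=\phi/p_*$ and $k=p_*/C_*$. Both $h$ and $k$ are $O(t)$ as $t\to\infty$, and
\[
h'=h(h-t),\qquad k'=k(k-h),\qquad p_*'=-hp_* .
\]
So all derivatives of $k$ grow at most polynomially, while $\epsilon_1=p_*$ and $\epsilon_2=tkp_*$ are $O(e^{-t^2/3})$ together with all their derivatives. Put $y=C_c/C_*$ and $z=-C_c'/p_*$. Then $y'=k(y-z)$. By \eqref{vw}, $v-a$ is the same for $C_c$ and $C_*$. Multiplying this equality by $k$ gives
\[
\frac yz-1=\frac{\epsilon_1y+\epsilon_2z}{1-\epsilon_1z}-\frac{\epsilon_1+\epsilon_2}{1-\epsilon_1}.
\]
By the implicit function theorem, this equation has a smooth solution $z=\zeta(y,\epsilon_1,\epsilon_2)$ close to $1$ on a box $|y-1|,|\epsilon_1|,|\epsilon_2|\le\eta$. Choose $t_1$ so large that, for $t\geq t_1$, we have $|\epsilon_i(t)|\le\eta$ and $p_*\zeta\in(0,1)$. The root of \eqref{implicit} is unique, so our $z$ equals $\zeta$ whenever $t\ge t_1$ and $|y-1|\le\eta$.

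Since $\zeta(y,0,0)=y$ and $\zeta(1,\epsilon_1,\epsilon_2)=1$, we can write
\[
y-\zeta=(y-1)(\epsilon_1\zeta_1+\epsilon_2\zeta_2)
\]
with $\zeta_1,\zeta_2$ smooth on the box. Thus, for $t\ge t_1$ and $|y-1|\le\eta$,
\[
y'=(y-1)D_1(t,y),\qquad z-1=(y-1)\bigl(1+D_2(t,y)\bigr),
\]
where $D_1$, $D_2$ and all their partial derivatives are $O(e^{-t^2/4})$ uniformly in $y$. The first equation gives $|y(t)-1|\le K|y(t_1)-1|$, with $K$ independent of $c$, for as long as $|y-1|\le\eta$. Since $y(t_1)\to1$ as $c\to c_*$, this bound holds on all of $[t_1,\infty)$ for $c$ near $c_*$. Repeated differentiation shows that each derivative of $z-1$ is also $O(|y(t_1)-1|)$, uniformly on $[t_1,\infty)$. Finally $g_c/\phi=z-z'/h$, and $1/h(t)=\int_0^\infty e^{-ts-s^2/2}ds$ is bounded with all its derivatives for $t\ge0$.
\end{proof}

\begin{theorem}\label{gauss}
For every $d\ge2$ there is $\eta_d>0$ with the following property. If $0<|\sigma-1|<\eta_d$, then every nondegenerate Gaussian distribution $N(\mu,\Sigma)$ on $\R^d$ has a non-Gaussian companion with a log-concave density, mean $\mu$ and covariance matrix $\sigma^2\Sigma$.
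\end{theorem}
\begin{proof}
We use the classical inversion formula for projections of spherical distributions in odd dimensions (see \citealp{E}). For a smooth even function $\psi$ let
\[
\mathcal D\psi(t)=-\frac{\psi'(t)}{t}=-\int_0^1\psi''(st)\,ds .
\]
This is again smooth and even, and the supremum of its $i$th derivative is at most that of $|\psi^{(i+2)}|$. Also $\mathcal D(\phi\psi)=\phi\,(1+\mathcal D)\psi$. Choose $n$ with $2n+1\ge d$, and define on $\R^{2n+1}$
\[
f_c(x)=(2\pi)^{-n}(\mathcal D^ng_c)(|x|)=(2\pi)^{-n}\phi(|x|)\,W_c(|x|),\qquad W_c=(1+\mathcal D)^n\frac{g_c}{\phi}.
\]
By Lemma \ref{ratio}, $W_c-1$ and its derivatives tend to zero uniformly as $c\to c_*$. So $f_c>0$ for $c$ near $c_*$. The Hessian of $\log W_c(|x|)$ has eigenvalues $(\log W_c)''$ and $-\mathcal D\log W_c$, which tend to zero uniformly. Hence $f_c$ is also log-concave for $c$ near $c_*$.

For rapidly decreasing $\psi$, polar coordinates give
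\[
\frac1{2\pi}\int_{\R^2}(\mathcal D\psi)\bigl(\sqrt{t^2+|x|^2}\bigr)\,dx=\psi(t).
\]
Applying this $n$ times shows that $f_c$ is a spherical probability density whose one-dimensional marginal is $g_c$. Let $Y_0$ consist of the first $d$ coordinates of a vector with density $f_c$. It is spherical, and its density is log-concave because marginals of log-concave densities are log-concave \citep{P}. By Theorem \ref{rigid} with $\|\xi\|=|\Sigma^{1/2}\xi|$, the law of $\mu+\Sigma^{1/2}Y_0$ is a companion of $N(\mu,\Sigma)$.

Its covariance matrix is $\sigma^2\Sigma$, where $\sigma^2$ is the variance of $g_c$. By the proof of Theorem \ref{normal}, $\sigma$ fills a neighborhood of $1$ as $c$ ranges over a neighborhood of $c_*$. For such $c$ the ratio $g_c/\phi$ is bounded away from zero and infinity, so $g_c$ is not a normal density unless $\sigma=1$.
\end{proof}

\section{Examples}\label{examples}
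Table \ref{table} applies Theorem \ref{line} and Corollaries \ref{threshold} and \ref{unimodal} to some standard families.

\begin{table}[ht]
\caption{Distributions on the line that are, and are not, determined by the cross-over function $T_1$.}\label{table}
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Distribution & $\max(\kappa_-,\kappa_+)$ & Determined\\ \hline
Finite normal mixture, logistic, Laplace & $0$ & no\\ \hline
Lognormal; gamma with shape $>1$ & $0$ & no\\ \hline
Normal truncated symmetrically & in $(0,1/2)$ & no\\ \hline
Uniform & $1/2$ & yes\\ \hline
Half-normal & $2/\pi$ & yes\\ \hline
Exponential & $1$ & yes\\ \hline
Gamma with shape $<1$ & $\infty$ & yes\\ \hline
\end{tabular}
\end{center}
\end{table}

The weight matters. The standard exponential distribution has $\kappa_-=1$ and $\kappa_+=0$, so it is determined by $T_\theta$ for $\theta<2$ and not for $\theta>2$. At $\theta=2$ we have $T_2(t)-(1-t)=-t^2/6+O(t^4)$ as $t\downarrow0$, so both ends are thin. By \eqref{regression}, the regression of $\bar X_n$ on $X_{(k)}$, $1<k<n$, determines this distribution exactly when $k\le2n/3$.

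Companions have the same zeros of $T_1$, but they may rank them differently. At a zero $t$, the between-cluster sum of squares of a centered distribution is $B(t)=4C(t)(C(t)+t)$. By \eqref{implicit}, $(C(C+t))'=p(1-p)T_1$. Thus for two zeros $t_1<t_2$,
\[
B(t_2)-B(t_1)=4\int_{t_1}^{t_2}p(1-p)T_1\,dt\longrightarrow\int_{t_1}^{t_2}T_1\,dt
\]
as $m\to\infty$ in Theorem \ref{line}, since then $p\to1/2$. Take
\[
F=(1-2R^{-3})N(0,1)+R^{-3}N(R,1)+R^{-3}N(-R,1)
\]
and let $R\to\infty$. Then $T_1(sR)/R\to1-2s$ for $0<s<1$, so besides $t_1=0$ there is a zero $t_2\sim R/2$. For $F$ itself, $B(0)\ge2/\pi$ and $B(t_2)=O(1/R)$. On the other hand $T_1(t)\ge-t-E|X|$ for $t\ge0$, and Fatou's lemma gives $\liminf R^{-2}\int_0^{t_2}T_1\,dt\ge1/4$. For large $R$, therefore, $F$ prefers the split at $0$, while its sufficiently dispersed companions prefer the split at $t_2$.

For $d\ge2$, a mixture of two distinct translates of a Gaussian distribution has both normal and non-normal projections. It is not elliptical, so by Corollary \ref{determined} it is determined, in contrast with the case $d=1$. Some elliptical distributions are determined too. The uniform distribution on a sphere in $\R^3$ has uniform projections, so Theorems \ref{rigid} and \ref{mean} and Corollary \ref{unimodal} leave it no other companion. Finally, the Lloyd map of a spherical $t_2$ distribution is the identity, whatever its center and scale. Some tail condition is therefore needed in Theorem \ref{mean}.

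\section{Concluding remarks}
For stationary ergodic observations, the sample cross-over function of \cite{B} converges pointwise to $T$ by the ergodic theorem. Our results describe what this limit can reveal. Together with the mean and the variance it identifies the distribution. By itself it need not identify even the number of modes or the better of two splits.

Three questions are not settled here. On the line, Theorems \ref{line} and \ref{dichotomy} do not decide the case in which $I\ne\R$, neither end is thick, and at some end $T_\theta$ oscillates about its comparison line. For $d\ge2$, we do not know whether $A3$ can be replaced by a finite second moment in Theorem \ref{mean}. Lastly, Theorem \ref{rigid} reduces the problem for an elliptical distribution to deciding which companions of its marginal are projections of spherical distributions on $\R^d$. An explicit criterion for this would be of interest.

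\end{document}
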